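\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dw}{\mathcal{D}}
\newcommand{\Tb}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\bl}{\bar{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pair}{\textsc{PairLinExp3}}
\newcommand{\ada}{\textsc{AdaPairLinExp3}}

\title{Optimal and robust algorithms for adversarial linear contextual bandits\\
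with an unknown context distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed contextual bandits with i.i.d.\ contexts and adversarial losses that are
linear in $D$-dimensional features. We give a polynomial-time algorithm with regret
$O(\sqrt{DT\log K})$ over $T$ rounds. It needs neither knowledge of the context distribution
nor a simulator, and the adversary may be adaptive. The bound is minimax optimal up to a
constant factor for $K\le 2^D$. The best earlier polynomial-time guarantee without a simulator
was $\widetilde O(\min\{D^2\sqrt T,\sqrt{D^3T\log K}\})$. The algorithm also tolerates an
additive nonlinearity of unknown size $\eps$. In the model of Neu and Olkhovskaya (2020), where
each arm has its own $d$-dimensional loss vector, its regret is
$O(\sqrt{KdT\log K}+\eps\sqrt{\min\{K,d\}}\,T)$. This improves both main theorems of that paper
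and answers two of its open questions.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a contextual bandit problem, a learner repeatedly sees some side information, takes one of
$K$ actions, and finds out the loss of that action only. A linear model lets the learner carry
what it has seen in one context over to others, and allowing the model to change adversarially
removes any need for stationarity. \citet{NO20} combined these two features. In their setting
the contexts are i.i.d.\ vectors in $\real^d$ and an adversary picks a loss vector for every
arm in every round. Their algorithm \textsc{RealLinExp3} has regret $\widetilde O(\sqrt{KdT})$.
It requires a simulator of the context distribution, and its tuning must meet a condition
involving the smallest eigenvalue of the context covariance. If the losses are only within
$\eps$ of linear, their second algorithm has regret
$\widetilde O((Kd)^{1/3}T^{2/3})+O(\eps\sqrt d\,T)$, given the covariance matrix. They asked
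whether the prior knowledge of the distribution can be dropped, and whether regret of order
$\sqrt{KdT}+\eps\sqrt{\min\{K,d\}}\,T$ is attainable.

Most later work uses a more general formulation, in which each context--action pair has a
feature vector in $\real^D$. The original model is a special case with $D=Kd$. With a simulator,
\citet{DLWZ23} removed the eigenvalue condition and proved a bound of
$\widetilde O(\sqrt{DT\log K})$. Without one, \citet{LWZ23} obtained $\widetilde O(D^2\sqrt T)$
in polynomial time, with an overhead of order $\eps\sqrt D\,T$ for misspecification. They also
obtained $\widetilde O(D\sqrt T)$ in time $T^{\Omega(D)}$. The polynomial-time bound was improved
to $\widetilde O(\min\{D^2\sqrt T,\sqrt{D^3T\log K}\})$ by \citet{EMOW25}, who consider an
oblivious adversary and need only a linear optimization oracle for the action sets. The June 2026
version of their paper lists it as open to match the simulator-based rate without a simulator,
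even in time polynomial in $D$, $K$ and $T$. This had been done for sleeping bandits, where all
features are standard basis vectors, by \citet{SZ23}, also for an oblivious adversary.

Our main result addresses these three questions with a single algorithm. It runs in polynomial
time, knows neither the context distribution nor $\eps$, and works against adaptive adversaries.
Its regret is
\[
O\Bigl(\sqrt{DT\log K}+\eps\sqrt{\min\{K,D\}}\,T\Bigr)\qquad\text{and}\qquad
O\Bigl(\sqrt{KdT\log K}+\eps\sqrt{\min\{K,d\}}\,T\Bigr)
\]
in the general and the original model, respectively. Only absolute constants are hidden, so the
bounds involve no eigenvalues, norms or factors of $\log T$. Compared with $\sqrt{D^3T\log K}$,
the leading term is smaller by a factor of $D$. In the general model it matches a standard lower
bound. In the original model it is within $\sqrt{\log K}$ of the lower bound $\Omega(\sqrt{KdT})$.

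The obstacle in this problem is that a loss estimator needs the feature covariance under the
current policy, while that policy depends on the contexts from which one would estimate the
covariance. Following \citet{SZ23}, we freeze a sampling policy for long blocks of rounds, so that
neighboring blocks supply independent contexts. We add two ingredients. First, the frozen policy
proposes \emph{two} actions in each round, and an online regression method chooses between them.
This earns a negative regret term that pays for freezing the policy. It also pays for postponing
each loss estimate until \emph{future} contexts have arrived, which the adversary could not have
known. Second, our loss estimator has bias and variance that are controlled by exchangeability
and an identity for projection matrices, with no matrix concentration. Blocks of length about
$\sqrt{DT/\log K}$ are then enough.

We also borrow several known tools. The reduction to one online learning problem per context is
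due to \citet{NO20}. Placing the query point in the Gram matrix goes back to \citet{Vov01} and
\citet{AW01}, and leave-one-out analysis through leverages to \citet{FW02}. One of our bonuses has
the form used in \textsc{Exp3.P} \citep{ACFS02}, and one step uses offset symmetrization
\citep{LRS15}. Adaptation to $\eps$ follows the corralling approach of \citet{ALNS17}, in the
Tsallis-entropy form of \citet{FGMZ20}.

A separate line of work competes with a class of $N$ policies through an optimization oracle and
does not model the losses. There, \citet{BH26} recently obtained regret
$\widetilde O(\sqrt{KT\log N})$, with a simulator and an oblivious adversary. Our problem is also
the one-step case of adversarial linear MDPs, for which \citet{LWZ26} give a polynomial-time
algorithm whose bound specializes to $\widetilde O(D^5\sqrt T)$.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} gives the algorithms and
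their guarantees. Section~\ref{sec:analysis} contains the analysis, with three lemmas proved in
the appendices. Section~\ref{sec:conc} discusses what remains open.

\paragraph{Notation.} We write $A^+$ for the Moore--Penrose inverse of $A$ and $\mathbf e_i$ for
the $i$th standard basis vector. Clipping is denoted by $[u]_c=\max\{-c,\min\{u,c\}\}$. For a
distribution $\mu$, we write $\mu(f)=\int f\,d\mu$. All functions are assumed measurable.

\section{Preliminaries}\label{sec:prelim}
The learner knows the horizon $T$, the number of actions $K\ge2$, and a bounded feature map
$\phi:\X\times[K]\to\real^D$. The bound on $\phi$ serves only to make expectations finite. Round
$t$ proceeds as follows:
\begin{enumerate}
\item The adversary picks a loss function $\ell_t:\X\times[K]\to[-1,1]$.
\item A context $X_t$ is drawn from an unknown distribution $\Dw$ and shown to the learner.
\item The learner picks $A_t\in[K]$, possibly at random.
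\item The learner suffers and observes $Y_t=\ell_t(X_t,A_t)$.
\end{enumerate}
Let $\F_{t-1}$ contain everything generated before $X_t$, including $\ell_t$ and the learner's
past random draws. The context $X_t$ is independent of $\F_{t-1}$, while $\ell_t$ may depend on
the past in any way. We assume that there are $\F_{t-1}$-measurable vectors $\theta_t\in\real^D$
and a constant $\eps\in[0,1]$ such that
\begin{equation}\label{eq:model}
|\ell_t(z)-\ip{\phi(z)}{\theta_t}|\le\eps\qquad\text{for all $t$ and all } z=(x,a)\in\X\times[K].
\end{equation}
As in \citet{NO20}, the regret is measured against all fixed policies $\pi:\X\to[K]$:
\[
R_T=\sup_\pi\;\E\sum_{t=1}^T\bigl(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))\bigr).
\]
Their setting is the case $\X\subset\real^d$, $\phi(x,a)=\mathbf e_a\otimes x$ and $D=Kd$, which
we call the \emph{disjoint model}. To cover both models at once, we put $r=\min\{K,d\}$ in the
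disjoint model and $r=\min\{K,D\}$ otherwise.

Our first algorithm will be used as a subroutine that receives importance-weighted observations.
For an integer $\nu\ge1$, we therefore say that the feedback is \emph{$\nu$-noisy} if $Y_t$ has
conditional mean $\ell_t(X_t,A_t)$ and conditional second moment at most $\nu$. The conditioning
is on $\F_{t-1}$, $X_t$ and the draws that the learner used to pick $A_t$. Exact feedback is
$1$-noisy.

\section{Algorithms and main results}\label{sec:main}
We first give an algorithm that takes $\eps$ as an input. With $\eps=0$ and $\nu=1$, it already
achieves the optimal rate for linear losses. We then remove the need to know $\eps$.

\subsection{Algorithm for known misspecification: \pair}\label{sec:known}
Fix an integer $m\ge1$ and let $n=2\nu m$. Divide time into blocks
$\Tb_j=\{jn+1,\dots,(j+1)n\}$ for $j=0,1,\dots$. Each block $j\ge1$ yields an estimate $\tl_j$ of
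its average loss function $\bl_j=\frac1n\sum_{t\in\Tb_j}\ell_t$, and this estimate is completed at
the end of block $j+1$. The \emph{proposal policy} of block $j$ is
\begin{equation}\label{eq:q}
q_j(a|x)\;\propto\;\exp\Bigl(-\eta\sum_{i=1}^{j-3}\tl_i(x,a)\Bigr),\qquad \eta=\frac1{900}.
\end{equation}
Thus $q_j$ is determined before block $j-1$ begins, and the contexts of blocks $j-1$, $j$ and
$j+1$ are independent of it. Algorithm~\ref{alg:pair} uses these three blocks to initialize a
regression, to play, and to calibrate the loss estimate, respectively. The quantity $u_t$ in
step~2(b) is the Vovk--Azoury--Warmuth forecast of the loss difference between the two proposals.

\begin{algorithm}[ht]
\caption{\pair}\label{alg:pair}
\textbf{Parameters:} integers $m,\nu\ge1$ and misspecification level $\eps\in[0,1]$.\\
\textbf{Initialization:} Play arbitrarily in block $0$.\\
\textbf{For} $j=1,2,\dots$, until round $T$ is reached, \textbf{repeat:}
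\begin{enumerate}
\item For each $s\in\Tb_{j-1}$, draw $a,a'\sim q_j(\cdot|X_s)$ independently and form
$\psi=\phi(X_s,a)-\phi(X_s,a')$. Let $G$ be the sum of the $n$ matrices $\psi\psi\tp$, and let
$b=0$.
\item For each $t\in\Tb_j$:
\begin{enumerate}
\item Observe $X_t$, draw $B_t,B_t'\sim q_j(\cdot|X_t)$ independently, and set
$\psi_t=\phi(X_t,B_t)-\phi(X_t,B_t')$.
\item Update $G\leftarrow G+\psi_t\psi_t\tp$. Set $u_t=\psi_t\tp G^+b$ and
$p_t=\frac12-\frac18[u_t]_2\in[\frac14,\frac34]$.
\item Draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$. Play $B_t$ if $\xi_t=1$ and $B_t'$ otherwise.
Observe $Y_t$.
\item Set $y_t=\xi_tY_t/p_t$ and $y_t'=(1-\xi_t)Y_t/(1-p_t)$. Update
$b\leftarrow b+\psi_t(y_t-y_t')$.
\end{enumerate}
\item If $j\ge2$, form $\tl_{j-1}$ as in Equation~\eqref{eq:tl}, using the contexts of block $j$.
\end{enumerate}
\end{algorithm}

It remains to define $\tl_j$. Let $\mu_j$ be the law of $(X,A)$ when $X\sim\Dw$ and
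$A\sim q_j(\cdot|X)$. The pairs $Z_t=(X_t,B_t)$, $t\in\Tb_j$, form an i.i.d.\ sample from $\mu_j$.
We obtain a second sample $Z_1',\dots,Z_{2m}'$ from the first $2m$ contexts of block $j+1$, by
drawing an action from $q_j$ for each of them. These actions are never played. We also draw $k$
uniformly from $\{m,\dots,2m-1\}$, and call $(Z'_1,\dots,Z'_{2m},k)$ the \emph{reference sample}.
With $S_N=\sum_{i=1}^N\phi(Z_i')\phi(Z_i')\tp$, define
\begin{equation}\label{eq:kernel}
\begin{split}
\kappa(z,z')&=k\,\phi(z)\tp\bigl(S_{k-1}+\phi(z)\phi(z)\tp+\phi(z')\phi(z')\tp\bigr)^+\phi(z'),\\
h(z)&=\phi(z)\tp\bigl(S_m+\phi(z)\phi(z)\tp\bigr)^+\phi(z).
\end{split}
\end{equation}
The kernel $\kappa$ stands in for $\phi(z)\tp\mu_j(\phi\phi\tp)^{-1}\phi(z')$, and $h(z)$ is the
leverage of $z$. For $z=(x,a)$, the raw estimate and the misspecification bonus are
\[
\hl_j(z)=\frac1n\sum_{t\in\Tb_j}\kappa(z,Z_t)\,y_t,\qquad
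\beta_j(z)=\min\biggl\{6,\;\frac\eps n\sum_{t\in\Tb_j}|\kappa(z,Z_t)|,\;
\frac{\eps}{\sqrt r\,q_j(a|x)}\biggr\}.
\]
The final estimate is
\begin{equation}\label{eq:tl}
\tl_j(z)=\bigl[\hl_j(z)\bigr]_3-14\,h(z)-\beta_j(z)\;\in[-23,3].
\end{equation}

These functions are stored through their samples and evaluated on demand. Computing
$q_j(\cdot|x)$ at one context, in the order $q_1,q_2,\dots$, takes $O(KT)$ pseudoinverses of
$D\times D$ matrices. Each context is used with at most three policies, so the whole run takes
$O(KD^3T^2)$ operations on real numbers.

\begin{theorem}\label{thm:known}
Suppose that \eqref{eq:model} holds and the feedback is $\nu$-noisy. For every $m\ge1$, the regret
of \pair{} satisfies
\[
R_T\le 1806\,\nu m\log K+\frac{41DT}{m}+8\eps\sqrt r\,T.
\]
In particular, the choice $m=\bigl\lceil\frac17\sqrt{DT/(\nu\log K)}\bigr\rceil$ gives
\[
R_T\le600\sqrt{\nu DT\log K}+8\eps\sqrt r\,T.
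\]
\end{theorem}

\subsection{Algorithm for unknown misspecification: \ada}\label{sec:unknown}
We now return to exact feedback and run several copies of \pair{} with different guesses of
$\eps$. Let $\Gamma=1200\sqrt{DT\log K}$. We assume $\Gamma<2T$, since otherwise any algorithm
satisfies the bound below. Let $i_{\max}$ be the smallest integer with $2^{i_{\max}}\Gamma\ge2T$.
For $i=0,\dots,i_{\max}$, put
\[
\delta_i=2^i\Gamma/T<4,\qquad \eps_i=\delta_i/(16\sqrt r).
\]
For a vector $L=(L_0,\dots,L_{i_{\max}})$, define the weights
$w_i(L)=16\Gamma^2/(L_i-\lambda)^2$, where $\lambda=\lambda(L)<\min_iL_i$ is the unique number for
which they sum to one. Algorithm~\ref{alg:ada} samples a copy from these weights. When a weight
becomes too small, the copy is restarted with a higher noise level and is credited in advance for
the regret of its new run. Copies with large guesses receive a small initial weight and a handicap
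$\delta_i$ in every round, which keeps the number of copies out of the regret bound.

\begin{algorithm}[ht]
\caption{\ada}\label{alg:ada}
\textbf{Initialization:} For each $i$, set $L_i=2^{i+2}\Gamma$ and $\nu_i=4^i$. Copy $i$ is \pair{}
with parameters $\nu_i$ and $\eps_i$, and with $m$ tuned for horizon $T$ as in
Theorem~\ref{thm:known}.\\
\textbf{For} $t=1,\dots,T$, \textbf{repeat:}
\begin{enumerate}
\item While some $i$ has $w_i(L)<1/\nu_i$: set $\nu_i\leftarrow4\nu_i$, then set
$L_i\leftarrow L_i-\Gamma\sqrt{\nu_i}$, and restart copy $i$ with the new $\nu_i$.
\item Let $w_t=w(L)$. Show $X_t$ to every copy $i$ and receive its action $A_{t,i}$. Draw
$i_t\sim w_t$, play $A_{t,i_t}$, and observe $Y_t$.
\item Give each copy $i$ the feedback $\II{i_t=i}Y_t/w_{t,i}$, and add
$v_{t,i}=\II{i_t=i}(1+Y_t)/w_{t,i}+\delta_i$ to $L_i$.
\end{enumerate}
\end{algorithm}

There are $O(\log T)$ copies, and the weights are found by solving an equation in one variable.
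The following is our main result.

\begin{theorem}\label{thm:main}
For every context distribution and every $\eps$ for which \eqref{eq:model} holds, the regret of
\ada{} satisfies
\[
R_T\le31\,\Gamma+192\,\eps\sqrt r\,T=O\Bigl(\sqrt{DT\log K}+\eps\sqrt r\,T\Bigr).
\]
In the disjoint model, this is $O\bigl(\sqrt{KdT\log K}+\eps\sqrt{\min\{K,d\}}\,T\bigr)$.
\end{theorem}

For general features, the first term cannot be improved by more than a constant factor when
$K\le2^D$ and $T\ge D\log_2K$, even if $\Dw$ is known. Appendix~\ref{app:lower} recalls the
argument. It also shows that, for linear losses, $\log K$ can be replaced by $D\log(1+2T)$ when the
latter is smaller.

\section{Analysis}\label{sec:analysis}
The analysis of \pair{} turns on the variance of a function under the proposal policy,
\[
\V_j(f)=\int\Var_{a\sim q_j(\cdot|x)}\bigl(f(x,a)\bigr)\,d\Dw(x).
\]
We will see that freezing the policy costs a multiple of $\V_j(\bl_j)$, while choosing between two
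proposals gains a larger multiple of it.

Let $J=\lceil T/n\rceil-1$, so that $Jn\le T$. For the analysis, we continue the game after round
$T$ with zero losses and zero feedback until block $J+1$ is complete. This leaves the regret
unchanged. Fix a comparator $\pi$, and let $\mu^*$ be the law of $(X,\pi(X))$ for $X\sim\Dw$.
Since $X_t$ is independent of $\F_{t-1}$, we have $\E\,\ell_t(X_t,\pi(X_t))=\E\,\mu^*(\ell_t)$.

The first lemma is a second-order bound for delayed exponential weights, applied at each context
separately. It is proved in Appendix~\ref{app:hedge}.

\begin{lemma}\label{lem:hedge}
Almost surely,
$\displaystyle\sum_{j=1}^J\bigl(\mu_j(\tl_j)-\mu^*(\tl_j)\bigr)
\le\frac{\log K}\eta+6\eta\sum_{j=1}^J\V_j(\tl_j)$.
\end{lemma}

Because $\eta$ is a constant, the variance term by itself could produce linear regret. The second
lemma provides the negative term that cancels it. The reason is that a large $\V_j(\bl_j)$ means
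that one fixed linear function predicts the loss difference between the proposals over the block,
and online regression competes with that function. The proof is in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
For $1\le j\le J$,
\[
\E\sum_{t\in\Tb_j}\ell_t(X_t,A_t)\le
n\,\E\Bigl[\mu_j(\bl_j)-\frac1{64}\V_j(\bl_j)\Bigr]+\nu D+n\eps^2.
\]
\end{lemma}

The third lemma collects the properties of the kernel and is proved in Appendix~\ref{app:kernel}.
Parts (b) and (c) hold at \emph{every} point $z$. This matters because the comparator may choose
actions that the proposal policy almost never draws.

\begin{lemma}\label{lem:kernel}
Let $\kappa$ and $h$ be defined by \eqref{eq:kernel} from a reference sample drawn from any
distribution $\mu$ on $\X\times[K]$. Write $\bar h(z)=\E\,h(z)$ and
$(\kappa f)(z)=\int\kappa(z,z')f(z')\,d\mu(z')$. Then the following hold for every $z$.
\begin{enumerate}
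\item[(a)] $0\le h(z)\le1$ and $\mu(\bar h)\le D/m$.
\item[(b)] $\E\int\kappa(z,z')^2\,d\mu(z')\le2m\bar h(z)$.
\item[(c)] If $f=\ip{\phi(\cdot)}\theta$ and $|f|\le2$, then
$|\E(\kappa f)(z)-f(z)|\le2\bar h(z)$ and $\E\bigl((\kappa f)(z)-f(z)\bigr)^2\le16\bar h(z)$.
\item[(d)] If $f$ is any function with $|f|\le1$, then $\E\,\mu\bigl((\kappa f)^2\bigr)\le1$.
\item[(e)] $\E\iint|\kappa|\,d\mu\,d\mu$ is at most $\sqrt D$, and at most $\sqrt d$ in the
disjoint model.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:known}}\label{sec:proofknown}
We first turn Lemma~\ref{lem:kernel} into three guarantees for the loss estimates. They are nearly
optimistic for the comparator, nearly unbiased for the learner, and accurate in mean square.

\begin{lemma}\label{lem:est}
For $1\le j\le J$,
\[
\E\,\mu^*(\tl_j-\bl_j)\le2\eps\sqrt r,\qquad
\E\,\mu_j(\bl_j-\tl_j)\le\frac{28D}m+4\eps\sqrt r,\qquad
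\E\,\mu_j\bigl((\tl_j-\bl_j)^2\bigr)\le\frac{900D}m+60\eps\sqrt r.
\]
\end{lemma}

\begin{proof}
We condition on $\F_{jn}$, which fixes $q_j$, and drop the index $j$. Given $\F_{(j+1)n}$, the law
of the reference sample depends only on $q_j$. The reference sample is therefore independent of
everything that happens in block $j$, including the adversary's choices.

Write $\ell_t=f_t+\eps e_t$, where $f_t=\ip{\phi(\cdot)}{\theta_t}$, $|f_t|\le2$ and $|e_t|\le1$.
Let $\bar f$ and $\bar e$ be the averages of these functions over the block. Then
$\hl=U+\eps V$, where
\[
U(z)=\frac1n\sum_{t\in\Tb_j}\kappa(z,Z_t)\bigl(y_t-\eps e_t(Z_t)\bigr),\qquad
V(z)=\frac1n\sum_{t\in\Tb_j}\kappa(z,Z_t)\,e_t(Z_t).
\]
Given $\F_{t-1}$ and $Z_t$, the label $y_t$ has mean $\ell_t(Z_t)$ and second moment at most
$4\nu$, because $p_t\ge1/4$. Hence $y_t-\eps e_t(Z_t)$ has mean $f_t(Z_t)$ and second moment at
most $4\nu+4\le8\nu$. Given the reference sample, $U(z)-(\kappa\bar f)(z)$ and
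$V(z)-(\kappa\bar e)(z)$ are thus averages of $n$ martingale differences. By
Lemma~\ref{lem:kernel}(b) and $n=2\nu m$, their second moments are at most $8\bar h(z)$ and
$\bar h(z)\le1$, respectively. Parts (c) and (d) apply to $\bar f$ and $\bar e$, since these
functions are independent of the reference sample. Using $(u+v)^2\le2u^2+2v^2$, we get
\begin{equation}\label{eq:UV}
\bigl|\E[U(z)-\bar f(z)]\bigr|\le2\bar h(z),\qquad
\E\bigl(U(z)-\bar f(z)\bigr)^2\le48\bar h(z),\qquad
\E\,\mu(V^2)\le4.
\end{equation}

Next we account for clipping. Since $|\bar f|\le2$, we have
$|[U]_3-U|\le\max\{|U-\bar f|-1,0\}\le(U-\bar f)^2/4$. Together with \eqref{eq:UV}, this gives
\begin{equation}\label{eq:clip}
\bigl|\E\bigl[[U(z)]_3-\bar f(z)\bigr]\bigr|\le14\bar h(z).
\end{equation}
Also, $|[\hl]_3-[U]_3|\le\min\{6,\eps|V|\}$. At $z=(x,a)$, the triangle inequality and the AM--GM
inequality give
\[
|V(z)|\le\frac1n\sum_{t\in\Tb_j}|\kappa(z,Z_t)|\qquad\text{and}\qquad
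|V(z)|\le\frac1{\sqrt r\,q(a|x)}+\frac{\sqrt r}4\,q(a|x)V(z)^2.
\]
Comparing with the three entries in the definition of $\beta$, we conclude that
\begin{equation}\label{eq:bonus}
\bigl|[\hl(z)]_3-[U(z)]_3\bigr|\le\beta(z)+\frac{\eps\sqrt r}4\,q(a|x)V(z)^2.
\end{equation}
The bonus satisfies $\E\,\mu(\beta)\le\eps\sqrt r$. If $r=K$, this follows from its third entry,
because $\mu(1/q)=K$. Otherwise it follows from its second entry and Lemma~\ref{lem:kernel}(e).

We can now prove the three claims. By \eqref{eq:tl}, \eqref{eq:clip}, \eqref{eq:bonus} and
$|\bl-\bar f|\le\eps$,
\[
\E\bigl[\tl(x,a)-\bl(x,a)\bigr]\le\eps+\frac{\eps\sqrt r}4\,\E\sum_{a'}q(a'|x)V(x,a')^2
\qquad\text{for all }(x,a).
\]
Taking $a=\pi(x)$ and integrating over $x$ gives at most $\eps+\eps\sqrt r$, which proves the
first claim. For the second, \eqref{eq:UV}, \eqref{eq:clip} and Lemma~\ref{lem:kernel}(a) give
\[
\E\,\mu(\bl-\tl)\le\eps+28\mu(\bar h)+\eps\,\E\,\mu(|V|)+\E\,\mu(\beta)
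\le\frac{28D}m+3\eps+\eps\sqrt r.
\]
For the third, use the norm $\|g\|=\sqrt{\E\,\mu(g^2)}$. We have
$|[\hl]_3-\bar f|\le|\hl-\bar f|$, $h^2\le h$ and $\beta^2\le6\beta$, so
\begin{align*}
\|\tl-\bl\|&\le\|U-\bar f\|+\eps\|V\|+\eps+14\|h\|+\|\beta\|\\
&\le(\sqrt{48}+14)\sqrt{D/m}+3\eps+\sqrt{6\eps\sqrt r}
\;\le\;21\sqrt{D/m}+(3+\sqrt6)\sqrt{\eps\sqrt r}.
\end{align*}
Squaring and using $(u+v)^2\le2u^2+2v^2$ finishes the proof.
\end{proof}

To prove the theorem, note that
$\V_j(\tl_j)\le2\V_j(\bl_j)+2\mu_j\bigl((\tl_j-\bl_j)^2\bigr)$ and $12\eta=1/75$.
Lemmas~\ref{lem:hedge} and~\ref{lem:est} therefore give
\[
\sum_{j=1}^J\E\bigl[\mu_j(\bl_j)-\mu^*(\bl_j)\bigr]\le900\log K
+\frac1{75}\sum_{j=1}^J\E\,\V_j(\bl_j)+J\Bigl(\frac{40D}m+7\eps\sqrt r\Bigr).
\]
Block $0$ adds at most $2n$ to the regret. By Lemma~\ref{lem:pair} and $\nu D=nD/(2m)$, the regret
against $\pi$ is at most
\[
n(2+900\log K)+n\Bigl(\frac1{75}-\frac1{64}\Bigr)\sum_{j=1}^J\E\,\V_j(\bl_j)
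+Jn\Bigl(\frac{41D}m+8\eps\sqrt r\Bigr).
\]
The middle term is nonpositive. Since $2\le3\log K$, $n=2\nu m$ and $Jn\le T$, the first bound of
the theorem follows.

With the stated choice of $m$, that bound is at most
$545\sqrt{\nu DT\log K}+1806\,\nu\log K+8\eps\sqrt r\,T$. If $600\sqrt{\nu DT\log K}\ge2T$, the
second bound of the theorem is trivial. Otherwise $\nu\log K\le\sqrt{\nu T\log K}/300$, and the
second bound follows from the first. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
We first compare the learner with each copy, by tracking the potential
\[
\Phi(L)=\max_{\lambda<\min_iL_i}\Bigl\{\lambda-\sum_i\frac{16\Gamma^2}{L_i-\lambda}\Bigr\}
\;\le\;\min_iL_i.
\]
The maximizer is $\lambda(L)$, and $L_i-\lambda(L)=4\Gamma/\sqrt{w_i(L)}$. Taking $\lambda=0$ shows
that the initial potential is at least $-8\Gamma$. To bound a change of $\Phi$ from below, we
evaluate the new objective at the old maximizer.

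Consider a restart of copy $i$ from level $\nu$ to level $4\nu$. Before it,
$c=L_i-\lambda(L)>4\Gamma\sqrt\nu$, and the restart lowers $L_i$ by $2\Gamma\sqrt\nu$. The old
maximizer remains feasible, so $\Phi$ decreases by at most
\[
16\Gamma^2\cdot\frac{2\Gamma\sqrt\nu}{c\,(c-2\Gamma\sqrt\nu)}\le\frac{4\Gamma}{\sqrt\nu}.
\]
Summing over $\nu=4^i,4^{i+1},\dots$ and over $i$ shows that all restarts together lower $\Phi$ by
at most $16\Gamma$. Each restart lowers some $L_i$ by at least $2\Gamma$, and $\Phi\le\min_iL_i$,
so the loop in step~1 terminates.

Now consider step~3, where $v_{t,i}\ge0$. The inequality
$\frac1c-\frac1{c+v}\ge\frac v{c^2}-\frac{v^2}{c^3}$ shows that $\Phi$ increases by at least
\[
\sum_iw_{t,i}v_{t,i}-\frac1{4\Gamma}\sum_iw_{t,i}^{3/2}v_{t,i}^2
=1+Y_t+\sum_iw_{t,i}\delta_i-\frac1{4\Gamma}\sum_iw_{t,i}^{3/2}v_{t,i}^2.
\]
We have $\E[v_{t,i}^2\mid\F_{t-1}]\le8/w_{t,i}+32\le40/w_{t,i}$. By the AM--GM inequality, the
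subtracted term has conditional expectation at most
\[
\frac{10}\Gamma\sum_i\sqrt{w_{t,i}}\le\sum_iw_{t,i}\delta_i+\sum_i\frac{25}{\Gamma^2\delta_i}
\le\sum_iw_{t,i}\delta_i+\frac{50T}{\Gamma^3}\le\sum_iw_{t,i}\delta_i+\frac\Gamma T.
\]
Summing over rounds gives $\E\sum_t(1+Y_t)\le\E L_i+25\Gamma$ for the final value of each $L_i$.
Let $C_i$ be the total amount subtracted from $L_i$ at restarts, so that this final value is
$2^{i+2}\Gamma+\sum_tv_{t,i}-C_i$. Step~3 never lowers $\Phi$, so $L_i\ge-24\Gamma$ throughout and
$C_i$ is integrable. Using $T\delta_i=2^i\Gamma$, we obtain
\begin{equation}\label{eq:master}
\E\sum_{t=1}^T\bigl(\ell_t(X_t,A_t)-\ell_t(X_t,A_{t,i})\bigr)
\le25\Gamma+5\cdot2^i\Gamma-\E\,C_i.
\end{equation}
In particular $\E\,C_i=O(T)$, so each copy is restarted $O(\log T)$ times in expectation.

It remains to bound the regret of a suitable copy. If $\eps>\eps_{i_{\max}}$, then
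$16\eps\sqrt r\,T>2T$ and the theorem is trivial. Otherwise, let $i$ be the smallest index with
$\eps_i\ge\eps$. Then $2^i\Gamma\le\max\{\Gamma,32\eps\sqrt r\,T\}$.

Fix a level $\nu\in\{4^i,4^{i+1},\dots\}$, and condition on the history at the time when copy $i$
starts its run at this level, if it does. Step~1 ensures $w_{t,i}\ge1/\nu$ during the run, so the
copy's feedback is $\nu$-noisy. Whether round $t$ belongs to the run is determined by $\F_{t-1}$.
Extending the run to $T$ rounds with zero losses and zero feedback therefore gives a valid game
against an adaptive adversary. By Theorem~\ref{thm:known}, the conditional expected regret of the
run against $\pi$ is at most
\[
600\sqrt{\nu DT\log K}+8\eps_i\sqrt r\,T=\tfrac12\Gamma\sqrt\nu+\tfrac12\,2^i\Gamma\le\Gamma\sqrt\nu.
\]
This equals $2^i\Gamma$ for the first run. For every later run, it equals the amount added to $C_i$
when the run starts. Hence
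\[
\E\sum_{t=1}^T\bigl(\ell_t(X_t,A_{t,i})-\ell_t(X_t,\pi(X_t))\bigr)\le2^i\Gamma+\E\,C_i.
\]
Adding \eqref{eq:master} gives
$R_T\le25\Gamma+6\cdot2^i\Gamma\le31\Gamma+192\eps\sqrt r\,T$. \qed

\section{Discussion}\label{sec:conc}
For general features with $K\le2^D$, our results show that not knowing the context distribution
changes the minimax regret by at most a constant factor, and that this regret can be attained in
polynomial time. The constants are large, and we have not tried to optimize them.

Two gaps in the rates remain. In the disjoint model, we do not know whether the factor
$\sqrt{\log K}$ is necessary. Also, while the misspecification term has the order asked for by
\citet{NO20}, we do not claim that it is optimal for all $K$ and $d$. The dependence on $\eps$ that
is compatible with both polynomial time and an optimal leading term is not settled here.

Our running time is linear in $K$. For exponentially large action sets, the oracle-based method of
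\citet{EMOW25} therefore remains the efficient option, and reaching the optimal rate with only a
linear optimization oracle is still open. We have also bounded only the expected regret against a
fixed policy, so high-probability and small-loss versions are left for future work.

Finally, Lemma~\ref{lem:pair} uses nothing about how the proposal policy was computed, except that
it is fixed one block in advance. The same device may help in other problems where estimation calls
for a frozen policy while the adversary calls for frequent updates. Adversarial linear MDPs are a
natural candidate.

\appendix

\section{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}
Fix $x$ and write $q_j=q_j(\cdot|x)$. Let $c_j=\tl_j(x,\cdot)\in[-23,3]^K$ for $j\ge1$ and $c_j=0$
for $j\le0$, and put $v_j=\Var_{q_j}(c_j)$. Equation~\eqref{eq:q} defines $q_j$ for all
$j\le J+3$, with empty sums equal to zero.

Let $W_j=\sum_a\exp\bigl(-\eta\sum_{i\le j}c_i(a)\bigr)$. By Jensen's inequality,
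\[
\frac{W_{j-1}}{W_j}=\sum_aq_{j+3}(a)e^{\eta c_j(a)}\ge e^{\eta\ip{q_{j+3}}{c_j}}.
\]
Since $W_0=K$ and $W_J\ge\exp\bigl(-\eta\sum_{j\le J}c_j(\pi(x))\bigr)$, multiplying over $j$ gives
\begin{equation}\label{eq:btl}
\sum_{j=1}^J\bigl(\ip{q_{j+3}}{c_j}-c_j(\pi(x))\bigr)\le\frac{\log K}\eta.
\end{equation}
To pass from $q_{j+3}$ to $q_j$, let $q_{j,s}\propto q_j\exp(-s(c_{j-2}+c_{j-1}+c_j))$ for
$s\in[0,\eta]$. Then $q_{j,0}=q_j$ and $q_{j,\eta}=q_{j+3}$. Differentiating in $s$ gives
\[
\ip{q_j-q_{j+3}}{c_j}=\int_0^\eta\sum_{i=j-2}^j\Cov_{q_{j,s}}(c_i,c_j)\,ds.
\]
For $i\in\{j-2,j-1,j\}$, the distribution $q_{j,s}$ is an exponential tilt of $q_i$ by at most five
loss vectors. Each has a coefficient of at most $\eta$ and entries in an interval of length $26$.
Thus $q_{j,s}\le e^{130\eta}q_i\le2q_i$, which implies $\Var_{q_{j,s}}(c_i)\le2v_i$. A covariance is
at most the average of the two variances, so $\Cov_{q_{j,s}}(c_i,c_j)\le v_i+v_j$. It follows that
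\[
\sum_{j=1}^J\ip{q_j-q_{j+3}}{c_j}\le\eta\sum_{j=1}^J(v_{j-2}+v_{j-1}+4v_j)\le6\eta\sum_{j=1}^Jv_j.
\]
Adding \eqref{eq:btl} and integrating over $x\sim\Dw$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
We condition on $\F_{(j-1)n}$, which fixes $q_j$. Let $\rho$ be the law of $\omega=(x,a,a')$, where
$x\sim\Dw$ and $a,a'\sim q_j(\cdot|x)$ independently. The $n$ triples used in step~1 and the $n$
triples $\omega_t=(X_t,B_t,B_t')$, $t\in\Tb_j$, together form an i.i.d.\ sample from $\rho$. Define
\[
\psi(\omega)=\phi(x,a)-\phi(x,a'),\qquad \Delta_t(\omega)=\ell_t(x,a)-\ell_t(x,a'),\qquad
\Sigma=\rho(\psi\psi\tp).
\]
The block average $\bar\Delta=\frac1n\sum_t\Delta_t$ satisfies $\rho(\bar\Delta^2)=2\V_j(\bl_j)$.
Here and below, sums over $t$ run over $\Tb_j$.

Let $o_t=y_t-y_t'$. Given $\F_{t-1}$ and $\omega_t$, this label has mean $\Delta_t(\omega_t)$ and
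second moment at most $\nu/p_t+\nu/(1-p_t)\le6\nu$. By the definition of $p_t$,
\begin{equation}\label{eq:gain}
\E\sum_t\ell_t(X_t,A_t)=n\,\E\,\mu_j(\bl_j)-\frac g8,\qquad\text{where}\quad
g=\E\sum_t[u_t]_2\,\Delta_t(\omega_t).
\end{equation}
Let $G_t$ and $b_t$ be the values of $G$ and $b$ after round $t$, where the index $t=jn$ refers to
their values after step~1. Since $b_t$ lies in the range of $G_t$,
\[
Q_t:=b_t\tp G_t^+b_t=\max_w\bigl\{2w\tp b_t-w\tp G_tw\bigr\}.
\]
We write $G$, $b$ and $Q$ for the values at the end of the block, and bound $\E Q$ from both sides.

\paragraph{Upper bound.} Taking $w=G_t^+b_{t-1}$ in the maximum that defines $Q_{t-1}$ gives
$Q_{t-1}\ge b_{t-1}\tp G_t^+b_{t-1}+u_t^2$. Expanding $b_t=b_{t-1}+\psi_to_t$ then yields the usual
inequality for the Vovk--Azoury--Warmuth forecaster,
\[
Q_t-Q_{t-1}\le2u_to_t-u_t^2+o_t^2\,\psi_t\tp G_t^+\psi_t.
\]
The matrix $G_t$ is a sum of more than $n$ i.i.d.\ rank-one terms, one of which is
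$\psi_t\psi_t\tp$. Their leverages add up to the rank of $G_t$, so $\E\,\psi_t\tp G_t^+\psi_t\le D/n$
by symmetry. Moreover, for $|\Delta|\le2$,
\[
2u\Delta-u^2=\Delta^2-(u-\Delta)^2\le\Delta^2-([u]_2-\Delta)^2\le2[u]_2\Delta.
\]
Taking expectations and summing from $Q_{jn}=0$, we obtain
\begin{equation}\label{eq:Qup}
\E Q\le2g+6\nu D.
\end{equation}

\paragraph{Lower bound.} We will choose $w$ proportional to $\bar\theta=\frac1n\sum_t\theta_t$. An
adaptive adversary can make $\bar\theta$ depend on the sample, so we first prove a uniform bound.
Write $F_\theta=\ip{\psi(\cdot)}\theta$, let $\Theta=\{\theta:|F_\theta|\le4\}$, and define
\[
\Xi=\sup_{\theta\in\Theta}\bigl\{\theta\tp G\theta-4n\,\theta\tp\Sigma\theta\bigr\}.
\]
We use the following contraction inequality \citep[Lemma~5]{MZ03}. Let $\sigma_i$ be independent
uniform signs, and suppose that
$|\alpha_i(\theta)-\alpha_i(\theta')|\le|\gamma_i(\theta)-\gamma_i(\theta')|$ for all
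$i,\theta,\theta'$. Then, for any function $c$,
\[
\E\sup_\theta\Bigl\{c(\theta)+\sum_i\sigma_i\alpha_i(\theta)\Bigr\}\le
\E\sup_\theta\Bigl\{c(\theta)+\sum_i\sigma_i\gamma_i(\theta)\Bigr\}.
\]
Denote the $2n$ triples by $\omega^1,\dots,\omega^{2n}$, so that
$\theta\tp G\theta=\sum_iF_\theta(\omega^i)^2$ has mean $2n\,\theta\tp\Sigma\theta$. We symmetrize
with an independent copy of the sample and split the remaining offset
$2n\,\theta\tp\Sigma\theta$ between the two copies. We then apply contraction, using that $u^2$ is
$8$-Lipschitz on $[-4,4]$. With $\zeta=\sum_i\sigma_i\psi(\omega^i)$, this gives
\[
\E\,\Xi\le2\,\E\sup_{\theta\in\Theta}\Bigl\{\sum_i\sigma_iF_\theta(\omega^i)^2
-n\,\theta\tp\Sigma\theta\Bigr\}
\le2\,\E\sup_{\theta\in\real^D}\bigl\{8\,\theta\tp\zeta-n\,\theta\tp\Sigma\theta\bigr\}
=\frac{32}n\,\E\,\zeta\tp\Sigma^+\zeta\le64D.
\]
The equality holds because $\psi$ lies in the range of $\Sigma$ almost surely.

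Next, write $b=n\rho(\psi\bar\Delta)+M$, where $M=\sum_t\bigl(\psi_to_t-\rho(\psi\Delta_t)\bigr)$.
This is a sum of martingale differences in the range of $\Sigma$, so
$\E\,M\tp\Sigma^+M\le6\nu nD$. Let $F=F_{\bar\theta}$. By \eqref{eq:model}, we have
$|F-\bar\Delta|\le2\eps$, and hence $\bar\theta\in\Theta$. Since
$\bar\theta\tp\Sigma\bar\theta=\rho(F^2)$, we have
\begin{gather*}
2\rho(F\bar\Delta)\ge\rho(F^2)+\rho(\bar\Delta^2)-4\eps^2,\qquad
2\bar\theta\tp M\ge-\frac n2\rho(F^2)-\frac2nM\tp\Sigma^+M,\\
\bar\theta\tp G\bar\theta\le4n\rho(F^2)+\Xi.
\end{gather*}
With the choice $w=\bar\theta/8$, the terms in $\rho(F^2)$ cancel:
\[
8Q\ge2n\rho(F\bar\Delta)+2\bar\theta\tp M-\frac18\bar\theta\tp G\bar\theta
\ge2n\V_j(\bl_j)-4n\eps^2-\frac2nM\tp\Sigma^+M-\frac\Xi8.
\]
Therefore $8\,\E Q\ge2n\,\E\,\V_j(\bl_j)-4n\eps^2-20\nu D$. Combining this with \eqref{eq:Qup} gives
\[
\frac g8\ge\frac{\E Q-6\nu D}{16}\ge\frac n{64}\,\E\,\V_j(\bl_j)-\frac{n\eps^2}{32}-\frac{17}{32}\nu D.
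\]
Substituting into \eqref{eq:gain} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\paragraph{Projection matrices.} Take any points $z_0,\dots,z_N$ and write $\phi_i=\phi(z_i)$. The
hat matrix $H$, with entries $H_{il}=\phi_i\tp\bigl(\sum_{u=0}^N\phi_u\phi_u\tp\bigr)^+\phi_l$, is
an orthogonal projection of rank at most $D$. Its complement $P=I-H$ projects onto
$\mathcal N=\{c\in\real^{N+1}:\sum_ic_i\phi_i=0\}$. We identify a function $f$ with its vector of
values $f_i=f(z_i)$. If $f$ is linear in $\phi$, then $Hf=f$ and $Pf=0$.

Let $P^{(l)}$ be the matrix $P$ computed without the point $z_l$, padded with zeros in row and
column $l$. It projects onto $\{c\in\mathcal N:c_l=0\}$, which is the orthogonal complement of
$P\mathbf e_l$ within $\mathcal N$. Note that $\|P\mathbf e_l\|_2^2=P_{ll}$. Put $s_l=1/P_{ll}$ if
$P_{ll}>0$, and $s_l=0$ otherwise. Then
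\begin{equation}\label{eq:delete}
P^{(l)}_{ui}=P_{ui}-s_lP_{ul}P_{il}.
\end{equation}
The second moment of $\kappa f$ will be expressed through
\[
W_u=\sum_{i,l=0}^NP^{(l)}_{ui}P^{(i)}_{ul}f_if_l.
\]
Because of the zero padding, only terms with $u$, $i$ and $l$ all distinct contribute to this sum.
Substituting \eqref{eq:delete} and writing $c_i=s_iP_{ui}f_i$ gives the identity
\[
W_u=(Pf)_u^2-2\sum_is_iP_{ui}^2f_i(Pf)_i+\sum_{i,l}c_ic_lP_{il}^2.
\]
Since $c_ic_l\le(c_i^2+c_l^2)/2$ and $\sum_lP_{il}^2=P_{ii}$, the last sum is at most
$\sum_ic_i^2P_{ii}=\sum_is_iP_{ui}^2f_i^2$. Hence
\begin{equation}\label{eq:W}
W_u\le(Pf)_u^2+\sum_is_iP_{ui}^2\bigl(f_i^2-2f_i(Pf)_i\bigr).
\end{equation}
If $P_{ii}>0$, then $\sum_us_iP_{ui}^2=1$. If $P_{ii}=0$, then $(Pf)_i=0$. Summing \eqref{eq:W} over
$u$ therefore gives
\begin{equation}\label{eq:Wsum}
\sum_uW_u\le\|Pf\|_2^2+\|f\|_2^2-2f\tp Pf\le\|f\|_2^2.
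\end{equation}

\paragraph{Random points.} From now on, $z_1,\dots,z_N$ are i.i.d.\ from $\mu$, and $z_0=z$ unless
stated otherwise. Let $\bar h_N(z)=\E H_{00}$, so that $\bar h=\bar h_m$. Taking $u=i=0$ in
\eqref{eq:delete} shows that
\begin{equation}\label{eq:mono}
\bar h_{N-1}(z)-\bar h_N(z)=\E\bigl[s_lP_{0l}^2\bigr]\ge0\qquad(1\le l\le N).
\end{equation}
For part (a), diagonal entries of a projection lie in $[0,1]$. If $z_0$ is also drawn from $\mu$
and $N=m$, then exchangeability gives $\mu(\bar h)=\E\operatorname{tr}(H)/(m+1)\le D/m$.

Now condition on $k$ and take $N=k$. For $z'\sim\mu$, the pair $(\kappa(z,z'),z')$ has the same law
as $(kH_{01},z_1)$. By the symmetry among $z_1,\dots,z_k$ and by \eqref{eq:mono},
\[
\E\int\kappa(z,z')^2\,d\mu(z')=k\,\E\sum_{i\ge1}H_{0i}^2\le k\,\E H_{00}\le2m\bar h(z).
\]
This proves (b). In the same way, for linear $f$,
\begin{equation}\label{eq:mean}
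\E(\kappa f)(z)=\E\sum_{i\ge1}H_{0i}f_i=\bigl(1-\bar h_k(z)\bigr)f(z),
\end{equation}
which proves the first claim of (c).

For (e), draw $z_0$ from $\mu$ as well. Then
$\E\iint|\kappa|\,d\mu\,d\mu=k\,\E|H_{01}|\le\frac1{k+1}\E\sum_{i,l}|H_{il}|$. By the
Cauchy--Schwarz inequality, $\sum_{i,l}|H_{il}|\le(k+1)\|H\|_F\le(k+1)\sqrt D$. In the disjoint
model, $H$ is block diagonal once the points are grouped by action. The block of action $a$ is a
projection of some size $N_a$ and rank at most $d$. The sum is then at most
$\sum_aN_a\sqrt d=(k+1)\sqrt d$.

\paragraph{Second moments.} Still conditioning on $k$, take $N=k+1$. We write $(\kappa f)(z)^2$ as
a double integral over $z_1$ and $z_2$, and let $z_3,\dots,z_{k+1}$ be the points that make up
$S_{k-1}$. Then $\kappa(z,z_1)=-kP^{(2)}_{01}$ and $\kappa(z,z_2)=-kP^{(1)}_{02}$. The sum $W_0$ has
$k(k+1)$ contributing terms, all with the same expectation, so
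\begin{equation}\label{eq:second}
\E\bigl[(\kappa f)(z)^2\bigr]=k^2\,\E\bigl[P^{(2)}_{01}P^{(1)}_{02}f_1f_2\bigr]=\frac k{k+1}\,\E W_0.
\end{equation}
For (d), draw $z_0$ from $\mu$. Exchangeability and \eqref{eq:Wsum} give
$\E W_0\le\E\|f\|_2^2/(k+2)\le1$, which proves the claim.

Finally, let $z_0=z$ and let $f$ be linear with $|f|\le2$. Then $Pf=0$, so \eqref{eq:W} and
\eqref{eq:mono} give
\[
\E W_0\le f(z)^2+4\sum_{i\ge1}\E\bigl[s_iP_{0i}^2\bigr]
=f(z)^2+4(k+1)\bigl(\bar h_k(z)-\bar h_{k+1}(z)\bigr).
\]
Combining this with \eqref{eq:mean} and \eqref{eq:second}, we get
\begin{align*}
\E\bigl((\kappa f)(z)-f(z)\bigr)^2&\le2\bar h_k(z)f(z)^2+4k\bigl(\bar h_k(z)-\bar h_{k+1}(z)\bigr)\\
&\le8\bar h(z)+8m\bigl(\bar h_k(z)-\bar h_{k+1}(z)\bigr).
\end{align*}
When we average over $k\in\{m,\dots,2m-1\}$, the last term telescopes to at most $8\bar h(z)$. This
is the reason for randomizing $k$, and it proves the second claim of (c). \qed

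\section{Optimality and large action sets}\label{app:lower}
The following lower bound is standard. It is a direct sum of hypercube instances of the kind used
by \citet{DHK07}, and we include the proof for completeness.

\begin{proposition}
Let $2\le K\le2^D$ and $T\ge D\log_2K$. There are a feature map and a context distribution such that
every learner, even one that knows this distribution, has
$R_T\ge\frac1{12}\sqrt{DT\lfloor\log_2K\rfloor}$ against some adversary with $\eps=0$.
\end{proposition}

\begin{proof}
Let $p=\lfloor\log_2K\rfloor$, $N=\lfloor D/p\rfloor\ge D/(2p)$ and
$\delta=\frac p4\sqrt{N/T}\le\frac14$. Contexts are uniform on $[N]$. Actions are the vectors
$a\in\{-1,1\}^p$, with repetitions if $K>2^p$. The features are $\phi(x,a)=\mathbf e_x\otimes a$,
padded with zeros. Fix signs $\sigma\in\{-1,1\}^{N\times p}$. Independently for each round and each
$x$, the adversary draws $i$ uniformly from $[p]$ and sets block $x$ of $\theta_t$ to
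$\pm\mathbf e_i$, where the sign has mean $-\delta\sigma_{x,i}$. The observed loss is then a sign
with mean $-\frac\delta p\ip a{\sigma_x}$, and the expected regret of $a$ at $x$ is
$\frac{2\delta}p\sum_i\II{a_i\ne\sigma_{x,i}}$.

Flipping $\sigma_{x,i}$ changes the mean loss by $2\delta/p$, and only in rounds with context $x$.
Bounding the relative entropy of each such observation by the $\chi^2$-divergence gives at most
$(2\delta/p)^2/(1-\delta^2)\le5\delta^2/p^2$. The relative entropy between the two laws of the
learner's history is thus at most $5T\delta^2/(Np^2)=5/16$. By Pinsker's inequality, their total
variation distance is below $1/2$. Averaging over uniform $\sigma$, we get
$\Pr(A_{t}(i)\ne\sigma_{x,i}\mid X_t=x)\ge1/4$ for all $t$, $x$ and $i$, where $A_t(i)$ is the $i$th
coordinate of $A_t$. Hence some $\sigma$ forces
$R_T\ge\delta T/2=\frac p8\sqrt{NT}\ge\frac1{12}\sqrt{pDT}$.
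\end{proof}

When $\eps=0$ and $K>(1+2T)^D$, the action set can be thinned before running the algorithm. At a
context $x$, equip the span of the features with the norm
$\|v\|_x=\min\{\|c\|_1:\sum_ac_a\phi(x,a)=v\}$, which a linear program computes. All features at $x$
lie in its unit ball, and $|\ip v{\theta_t}|\le\|v\|_x$. A greedily chosen maximal
$(1/T)$-separated set of actions has at most $(1+2T)^D$ elements by the usual volume argument, and we
pad it to this size with repetitions. Restricting play to this set adds at most $1$ to the regret.
Theorem~\ref{thm:known} therefore gives
\[
R_T=O\Bigl(\min\bigl\{\sqrt{DT\log K},\;D\sqrt{T\log(1+2T)}\bigr\}\Bigr)
\]
without a simulator and in time polynomial in $D$, $K$ and $T$. This is the form in which
\citet{EMOW25} pose the question.

\end{document}
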